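# On Prediction, Generation and Continued Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A memory of the past of a stationary process is prescient if it determines the conditional law of the future. It is predictive if it can start a hidden Markov model that samples from this law. Löhr and Ay proved that the second requirement is weaker, and that two predictive states may suffice where the $\varepsilon$-machine, the smallest prescient model, is infinite. We give a short proof of their theorem in which one argument covers both finite and infinite histories. The gap is exhibited by a two-state model whose posterior odds are, up to a factor of two, the continued fraction with the observed symbols as digits.

*Keywords:* hidden Markov models, causal states, $\varepsilon$-machines, continued fractions

## Contents

1. Introduction
2. Generators and predictive models
3. How much must a prescient memory store?
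4. Conclusions

A. Appendix: The original family of examples

# 1 Introduction

## 1.1 Two notions of prediction and their relation

Computational mechanics [Crutchfield and Young, 1989, Shalizi and Crutchfield, 2001] identifies two histories of a process when they induce the same law of the future. The resulting classes are the causal states. They are the internal states of a hidden Markov model (HMM) known as the $\varepsilon$-machine. In what sense is this model minimal, and how much smaller can other models be?

These questions were answered in [Löhr and Ay, 2009]. We collect the main results of that paper in one theorem. It concerns finite histories over a finite alphabet as well as infinite histories over a Polish alphabet. The definitions are recalled in Sections 2 and 3.1.

**Theorem 1.1 (Löhr and Ay).** *For every stationary process, with finite or with infinite histories, the following hold.*

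1. *Every generator of the process is part of a predictive model with the same memory states.*
2. *Prescient memories are predictive, and deterministic predictive memories are prescient.*
3. *The causal states form a prescient memory that is minimal among all prescient memories, including the stochastic ones.*

*Moreover,*

4. *There is a stationary binary process whose smallest predictive model has two states, whereas its finite-history causal states are singletons and its infinite-history causal states are uncountable in number, for every version of the conditional probability. Its prescient memories need infinitely many states in the first setting and uncountably many in the second.*

In the numbering of their preprint, these are Propositions 2.5 and A.4, Propositions 3.4 and A.6, Propositions 3.5 and A.7, and Example 3.6 with its extension in Section A.3. There, each of parts 1–3 is proved twice, once for each kind of history, and the uncountability in part 4 is stated without a written proof. We prove every part once, for both kinds of history together, and use no result of that paper.

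## 1.2 The idea of the proof

For part 4 we choose the HMM so that Bayes' rule becomes

$$R \;\longmapsto\; x+\frac1R .$$

Here $x\in\{1,2\}$ is the observed symbol and $2R$ is the posterior odds of the two internal states. Before any observation, $R=2$. After $t$ observations, therefore,

$$R \;=\; [\,x_0;\,x_{-1},\dots,x_{-t+1},\,2\,] \;=\; x_0+\cfrac{1}{x_{-1}+\cfrac{1}{\ddots+\cfrac{1}{x_{-t+1}+\frac12}}}\,.$$

The next symbol is $1$ with probability $\frac38+\frac1{8(1+2R)}$. Thus this single forecast determines $R$, and taking integer parts recovers the history. Since the decoding starts from the most recent symbol, it works equally well for infinite histories, and no limit is involved.

**Example 1.2.** Suppose the forecast is $\frac{31}{76}$. Then $R=\frac75=[1;2,2]$. The final $2$ is the initial value, so exactly two symbols have been observed, first $2$ and then $1$. ◊

For parts 1–3 we give the history $H$ a random length with a memoryless law, either geometric or identically infinite. Let $\mathfrak C(H)$ be the conditional law of the future, $M$ the memory state, and $K(M)$ the output law of a generator started in $M$. The two notions then ask for a generator such that

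$$\mathfrak C(H)=\mathbb E\big[K(M)\mid H\big]\quad\text{(predictive)},\qquad\qquad \mathfrak C(H)=K(M)\quad\text{(prescient)}.$$

Parts 2 and 3 can be read off from these two equations.

## 1.3 Earlier work: Filters with infinitely many states

The study of the posterior law of a hidden state goes back to [Blackwell, 1957]. Finite HMMs with infinitely many causal states appear in [Crutchfield, 1994]. The standard example is the simple nonunifilar source, see [Travers and Crutchfield, 2011]. It forgets everything before the last occurrence of one symbol, so it gives neither the singletons nor the uncountability in part 4. The Cantor machine of [Jurgens and Crutchfield, 2021] has uncountably many posteriors but, as those authors point out, only one causal state.

For binary Markov chains observed in noise, [Han and Marcus, 2006] use the recursion for the odds to show that their limit law has no atoms, and they describe its support by a contraction argument. Quantitative nonconcentration for all nondegenerate positive two-state models is proved in [Feng and Meng, 2026]. These results treat whole classes of models, and part 4 needs none of their estimates.

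The closest work is [Löhr and Ay, 2009] itself. From it we take the random history length and the constructions in Propositions 2.5, 3.2 and 3.4 below. We also take the principle that injective updates with disjoint ranges separate histories, which underlies the non-overlapping case of Han and Marcus as well. The link between products of $2\times2$ matrices and continued fractions is classical; for random products see [Chassaing et al., 1984]. Our contribution is the HMM of Example 3.5 and the use of a memoryless length to merge the two settings.

# 2 Generators and predictive models

Let $X_{\mathbb Z}$ be a stationary process with alphabet $\mathsf D$. We work in either of two settings.

- *Finite histories.* The alphabet is finite and memory sets are countable. A history is a finite word, possibly the empty word $\emptyset$.
- *Infinite histories.* The alphabet is Polish and memory sets are Souslin spaces. A history is an element of $\mathsf D^{-\mathbb N_0}$.

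We write $\mathcal P(\cdot)$ for the set of probability measures on a space. Two standard facts make the second setting meaningful: random variables with values in a Souslin space have regular conditional distributions, and the image of a Borel map between Polish spaces is Souslin. Equalities between random variables are meant almost surely.

## 2.1 The output of a generator

A *generator* on a memory set $\mathsf M$ is a Markov kernel $\mathsf{gen}\colon\mathsf M\to\mathcal P(\mathsf D\times\mathsf M)$. At each step it emits a symbol and moves to a new state. Let $K(m)\in\mathcal P(\mathsf D^{\mathbb N})$ be the law of its output when it starts in $m$. Splitting off the first step gives

$$K(m;\,A\times B)\;=\;\int 1_A(x)\,K(m';\,B)\;\mathsf{gen}\big(m;\,\mathrm d(x,m')\big) \tag{1}$$

for measurable $A\subseteq\mathsf D$ and $B\subseteq\mathsf D^{\mathbb N}$.

**Definition 2.1 (generator of a process).** For finite histories, $\mathsf{gen}$ *generates the process* if some initial distribution gives its output the law of $X_{\mathbb N}$. For infinite histories, this distribution must also be invariant, so that the two-sided stationary run has output distributed as $X_{\mathbb Z}$.

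## 2.2 One setting for finite and infinite histories

Let $\tau$ be independent of $X_{\mathbb Z}$. For finite histories take $\mathbb P(\tau=t)=2^{-t-1}$, $t\ge0$, and for infinite histories take $\tau=\infty$. The *history* and the *future* are

$$H:=(X_k)_{-\tau<k\le0},\qquad F:=(X_1,X_2,\dots).$$

Null sets of histories refer to the law of $H$. In the finite setting, "almost every history" thus means every word of positive probability, of any length.

Fix a version $\mathfrak C(h):=\mathbb P(F\mid H=h)$, assigning the value $\mathfrak C(\emptyset)$ to finite words of probability zero. Its image $\mathsf M_{\mathfrak C}$ is the set of *causal states*. As usual, a causal state is identified with the class of histories mapped to it.

We write $hx$ for the history $h$ followed by the symbol $x$, and put $H':=HX_1$ and $F':=(X_2,X_3,\dots)$.

**Lemma 2.2 (shift).**

1. *The pair $(H',F')$ has the law of $(H,F)$ conditioned on $H\neq\emptyset$. In particular, $\mathbb P(F'\mid H')=\mathfrak C(H')$.*
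2. *If $N$ is a null set of histories, so is the set of all $hw$ with $h\in N$ and $w$ a finite word.*

*Proof.* The variable $\tau+1$ has the law of $\tau$ conditioned on $\tau\ge1$, so the equality in law follows from stationarity. Conditioning on $H\ne\emptyset$ does not change conditional laws given $H$. For the second claim, iterate

$$\mathbb P(H\in N\mathsf D\mid H\ne\emptyset)=\mathbb P(H'\in N\mathsf D)=\mathbb P(H\in N)=0. \qquad\square$$

**Definition 2.3 (memory).** A *memory* is a Markov kernel $\mathsf{mem}$ from histories to a memory set $\mathsf M$. Its state $M$ has conditional law $\mathsf{mem}(H)$ given $(\tau,X_{\mathbb Z})$. The memory is *deterministic* if $M$ is a measurable function of $H$.

**Definition 2.4 (predictive model).** A pair $(\mathsf{mem},\mathsf{gen})$ with the same memory set is a *predictive model* if

$$\mathbb E\big[K(M)\mid H\big]\;=\;\mathfrak C(H). \tag{2}$$

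A memory is *predictive* if it belongs to such a pair.

The left side of (2) is the conditional law of the generated future given the history. So this is the definition of Löhr and Ay in both settings.

**Proposition 2.5 (part 1 of the theorem).** *If $\mathsf{gen}$ generates the process, then $(\mathsf{mem},\mathsf{gen})$ is a predictive model for some memory $\mathsf{mem}$.*

*Proof.* Run the generator as in Definition 2.1, independently of $\tau$. Cut the run at time $\tau$ in the finite setting and at time $0$ in the infinite one. Let $\widetilde H$ be the output up to the cut, $S$ the state at the cut, and $\widetilde F$ the later output. Since $X_{\mathbb Z}$ is stationary, $(\widetilde H,\widetilde F)$ has the law of $(H,F)$. By the Markov property, $\mathbb P(\widetilde F\mid\widetilde H,S)=K(S)$, and hence $\mathfrak C(\widetilde H)=\mathbb E[K(S)\mid\widetilde H]$. This is (2) for $\mathsf{mem}(h):=\mathbb P(S\mid\widetilde H=h)$. □

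# 3 How much must a prescient memory store?

## 3.1 Prescience as exact generation

**Definition 3.1 (prescient).** A memory is *prescient* if $\mathbb P(F\mid M)=\mathfrak C(H)$.

**Remark.** For infinite histories this is literally the definition of Löhr and Ay. For finite histories, their condition (10) reads $\mathbb P(F\mid M=m,\tau=s)=\mathfrak C(h)$ whenever $\mathbb P(H=h,M=m)>0$ and $\mathbb P(M=m,\tau=s)>0$. Both $\mathbb P(F\mid M=m,\tau=s)$ and $\mathbb P(F\mid M=m)$ are averages of $\mathfrak C$ over the set $\{h:\mathbb P(H=h,M=m)>0\}$. Each of the two conditions therefore says that $\mathfrak C$ is constant on this set for every $m$, and they are equivalent.

**Proposition 3.2 (exact generation).** *The following are equivalent.*

(a) *The memory is prescient.*

(b) *Some generator on $\mathsf M$ satisfies $K(M)=\mathfrak C(H)$.*

(c) *$\mathfrak C(H)$ is almost surely a measurable function of $M$.*

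*Proof.* Clearly (b) implies (c). Since $\mathbb P(F\mid H,M)=\mathfrak C(H)$, we have $\mathbb P(F\mid M)=\mathbb E[\mathfrak C(H)\mid M]$, so (c) implies (a).

Assume (a). Draw $M'$ from $\mathsf{mem}(H')$ with fresh randomness and set

$$\mathsf{gen}(m):=\mathbb P\big((X_1,M')\in\cdot\mid M=m\big).$$

Suppose that $K(M;B)=\mathfrak C(H;B)$ for some measurable $B\subseteq\mathsf D^{\mathbb N}$. By Lemma 2.2, $(H',M')$ has the law of $(H,M)$ given $H\ne\emptyset$, and so

$$K(M';B)=\mathfrak C(H';B)=\mathbb P(F'\in B\mid H',M).$$

Here $M$ may be added to the condition because it was drawn from $H$, which is a function of $H'$. As $X_1$ is also a function of $H'$, equation (1) and prescience give

$$K(M;A\times B)=\mathbb E\big[1_A(X_1)K(M';B)\mid M\big]=\mathbb P(X_1\in A,\,F'\in B\mid M)=\mathfrak C(H;A\times B).$$

Starting from $B=\mathsf D^{\mathbb N}$, we obtain agreement on each set $A_1\times\dots\times A_n\times\mathsf D^{\mathbb N}$. A fixed countable family of these sets determines all probability measures on $\mathsf D^{\mathbb N}$, so (b) holds. □

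**Corollary 3.3 (part 2 of the theorem).** *Prescient memories are predictive. Deterministic predictive memories are prescient.*

*Proof.* Conditioning (b) on $H$ gives (2). If $M$ is a function of $H$, then (2) is (b). □

## 3.2 Minimality and the size of the gap

**Proposition 3.4 (part 3 of the theorem).** *The deterministic memory $M=\mathfrak C(H)$ is prescient. For every prescient memory there are disjoint measurable sets $\mathsf N_z\subseteq\mathsf M$, $z\in\mathsf M_{\mathfrak C}$, with*

$$\mathsf{mem}\big(h;\,\mathsf N_{\mathfrak C(h)}\big)=1\qquad\text{for almost every }h.$$

*In particular, $|\mathsf M|\ge|\mathsf M_{\mathfrak C}|$ in the finite setting.*

*Proof.* The first claim follows from (c). For the second, use (b) and take $\mathsf N_z:=K^{-1}(\{z\})$. In the finite setting each causal state has positive probability, so no $\mathsf N_z$ is empty. □

**Example 3.5 (part 4 of the theorem).** Let $\mathsf D:=\{1,2\}$ and $\mathsf M:=\{0,1\}$. For $x\in\mathsf D$ define

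$$\big(\mathsf{gen}(m;\,x,m')\big)_{m,m'}\;:=\;\begin{pmatrix}x/4&1/8\\ 1/2&0\end{pmatrix}. \tag{3}$$

The sum of the two matrices is stochastic, with invariant distribution $(\frac45,\frac15)$. Let $(S_k,X_k)_{k\in\mathbb Z}$ be the stationary run, independent of $\tau$. By Proposition 2.5, $X_{\mathbb Z}$ has a predictive model with two states. In either state, each symbol is emitted with probability between $\frac38$ and $\frac58$. Hence every finite word has positive probability and every infinite history has probability zero.

Put $(\alpha,\beta):=\mathbb P(S_0\mid H=h)$ and $R(h):=\alpha/(2\beta)\in[0,\infty]$. Then $R(\emptyset)=2$. The causal state $\mathfrak C(h)$ determines $R(h)$, because we may take the version $\mathfrak C(h)=\alpha K(0)+\beta K(1)$, under which the next symbol is $1$ with probability $(3+\beta)/8$.

*The recursion.* By Bayes' rule, the law of $S_1$ given $H=h$ and $X_1=x$ is proportional to

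$$\Big(\frac{\alpha x}4+\frac\beta2,\ \frac\alpha8\Big).$$

Half the ratio of these entries is $x+2\beta/\alpha$. As in Lemma 2.2, $(H',S_1)$ has the law of $(H,S_0)$ given $H\neq\emptyset$. Therefore

$$R(hx)\;=\;x+\frac1{R(h)} \tag{4}$$

for almost every nonempty history $hx$. Discard the exceptions and their finite extensions. By Lemma 2.2, the remaining set $\Omega$ has probability one. It is closed under deleting the last symbol, and in the finite setting it contains every word.

*Decoding.* Applying (4) three times shows that, throughout $\Omega$, first $R\ge1$, then $R\le3$, and then $R>1$. So $0<1/R<1$. Consequently $R$ is an integer only at the empty history, and for $hx\in\Omega$,

$$x=\lfloor R(hx)\rfloor,\qquad R(h)=\frac1{R(hx)-x}.$$

Repeating this step recovers the whole history. Thus $\mathfrak C$ is injective on $\Omega$.

*Counting.* For finite histories, injectivity says that the causal states are singletons. For infinite histories, it shows that $\mathfrak C(H)$, like $H$, takes each value with probability zero. This property does not depend on the version of $\mathfrak C$, so $\mathsf M_{\mathfrak C}$ is uncountable for every version. By (c), a prescient memory needs infinitely many states in the first case and uncountably many in the second. Finally, no predictive model has only one state, since (2) would then make $\mathfrak C(H)$ constant. ◊

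This completes the proof of Theorem 1.1.

**Remark.** Write DM, PsM and PdM for the deterministic, prescient and predictive memories. The hierarchy of Löhr and Ay,

$$\mathrm{DM}\cap\mathrm{PsM}\;=\;\mathrm{DM}\cap\mathrm{PdM}\;\subsetneq\;\mathrm{PsM}\;\subsetneq\;\mathrm{PdM},$$

follows from Corollary 3.3. The first inclusion is strict because the causal state together with an independent coin toss satisfies (c). The second is strict by Example 3.5.

# 4 Conclusions

The general part of the theorem rests on one induction, which shows that a prescient memory carries a generator producing the correct law of the future from almost every one of its states. A predictive memory has to do so only on average. The size of the gap comes from the recursion $R\mapsto x+1/R$ and its inversion by integer parts. Neither argument uses contraction estimates or convergence of filters, and both cover finite and infinite histories at once. The example also gives more than uncountability: every prescient memory of the process (3) determines the entire past almost surely, although one bit suffices to generate its future.

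# A Appendix: The original family of examples

This appendix is not needed for Theorem 1.1. It shows that the same backward decoding proves part 4 for the particular processes used by Löhr and Ay. These have $\mathsf D=\mathsf M=\{0,1\}$, the uniform invariant distribution, and the matrices

$$\begin{pmatrix}1-2p&0\\ p&p\end{pmatrix}\ \text{ for }x=0,\qquad\begin{pmatrix}p&p\\ 0&1-2p\end{pmatrix}\ \text{ for }x=1.$$

They take $0<p<\frac14$.

**Proposition A.1 (the original family).** *For $0<p<\frac12$ with $p\ne\frac14$, this process has all the properties in part 4 of Theorem 1.1.*

*Proof.* In each state the two symbols have probabilities $2p$ and $1-2p$, in some order. So finite words have positive probability and infinite histories are null. With $(\alpha,\beta)$ as before, the next symbol is $0$ with probability $2p+(1-4p)\alpha$. Hence $\mathfrak C(h)$ determines $Q(h):=\alpha/\beta$. With $\lambda:=(1-2p)/p$, Bayes' rule gives

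$$Q(\emptyset)=1,\qquad Q(h0)=1+\lambda Q(h),\qquad \frac1{Q(h1)}=1+\frac{\lambda}{Q(h)}$$

almost everywhere. Form $\Omega$ by discarding the exceptions, the two constant infinite histories, and all their finite extensions.

If $Q=\infty$ at a history in $\Omega$, that history has the form $h0$ with $Q(h)=\infty$. By repetition it is the infinite history of zeros, which was discarded. Symmetrically, $Q\ne0$ on $\Omega$. Thus $Q>1$, $Q<1$ or $Q=1$ according as the history ends in $0$, ends in $1$ or is empty. Once the last symbol is known, the recursion can be solved for $Q(h)$. So $\mathfrak C$ is injective on $\Omega$, and the counting step of Example 3.5 applies. □

**Remark.** For $p=\frac13$ the two updates are $Q\mapsto Q+1$ and $Q\mapsto Q/(Q+1)$. The finite-history causal states then form the tree of positive rationals of [Calkin and Wilf, 2000].
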